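\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,amsthm,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\II}{\mathcal{I}}
\newcommand{\de}{\,\mathrm{d}}

\title{A short proof of the checkerboard bound for Chatterjee's xi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockel showed that passing from a bivariate copula $C$ with TP$_2$ density to its $m\times n$-checkerboard approximation $C^\Delta_\Pi$ cannot increase Chatterjee's $\xi$.
This paper gives a self-contained proof by one finite summation by parts, which applies to every copula that is concave in each variable.
Shifting by one grid cell then yields convergence with an explicit rate, so that $0\le\xi(C)-\xi(C^\Delta_\Pi)\le 6/m+6/n$.
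\end{abstract}

\section{Introduction}
\label{sec:introduction}

Chatterjee's xi \cite{chatterjee,dette} measures how close one random variable is to being a function of another.
For a checkerboard copula it is a finite sum, so one would like to know how $\xi(C)$ compares with the value at the $m\times n$-checkerboard approximation $C^\Delta_\Pi$ of a copula $C$.
We define these objects in Section~\ref{sec:preliminaries}.
The main theorem of Rockel \cite[Theorem~4.2]{rockel} is the inequality
\begin{equation}\label{eq:main}
    \xi(C^\Delta_\Pi)\le\xi(C)
\end{equation}
for all $m,n\ge1$ and all copulas $C$ with TP$_2$ density.

The proof in \cite{rockel}, the only written one we know, has two stages.
It first averages $\partial_1C$ over vertical strips and applies Jensen's inequality.
It then transfers total positivity to the strip densities, shows that the centered vector of strip averages majorizes its linear interpolant, and invokes Karamata's inequality.
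Another proof can be assembled from the fact that $\xi$ respects the pointwise order of stochastically increasing copulas, by checking that $C$ and $C^\Delta_\Pi$ are such copulas and that $C^\Delta_\Pi\le C$.
Ansari and Rockel \cite[Lemmas~2.4, 2.6 and~2.10]{ansarirockel} obtain this fact through the Schur order.
Closest to our argument are Siburg \cite[Lemma~4.2]{siburg} and Orenday Lares and Rockel \cite[Lemma~5.1(iii)]{orenday}.
They compare two ordered stochastically increasing copulas by expanding a square, and they treat the cross term by Stieltjes integration by parts and by a layer-cake representation, respectively.

In Section~\ref{subsec:bound}, we prove \eqref{eq:main} in a single stage.
We bound $(\partial_1C)^2$ from below by the tangent to the square function at $\partial_1C^\Delta_\Pi$.
Since $\partial_1C^\Delta_\Pi$ is a step function of its first variable, only a finite sum remains, and its sign can be read off from the formula for linear interpolation.
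Combining a tangent bound with summation by parts is a classical device, familiar from proofs of Karamata's inequality; see, e.g., \cite{fuchs}.
The simplification comes from applying it directly to $C$ and $C^\Delta_\Pi$.
This removes the intermediate strip averages, the Jensen stage and the majorization argument, and it requires no comparison theorem for $\xi$.

In Section~\ref{subsec:convergence}, we prove the convergence $\xi(C^\Delta_\Pi)\to\xi(C)$, which accompanies \eqref{eq:main} in the abstract of \cite{rockel}.
For square grids and without a rate, it is known for all copulas by \cite[Theorem~5]{mikusinski}, see also \cite[Lemma~2.5]{ansariwiesel}.
The latter paper gives rates for checkerboard estimators under a Lipschitz condition on the conditional distributions.
In our setting, one pointwise inequality gives the error bound $6/m+6/n$ without any smoothness assumption.

\section{Preliminaries}
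\label{sec:preliminaries}

This section fixes the notation and records the interpolation formula on which both proofs rest.

\subsection{Copulas}

A \emph{copula} $C$ is the distribution function, restricted to $[0,1]^2$, of a pair $(U,V)$ of random variables that are each uniform on $[0,1]$.
Thus $C(0,v)=0$ and $C(1,v)=v$, and $C$ is nondecreasing and $1$-Lipschitz in each variable.
In particular, every section $C(\cdot,v)$ is the integral of its derivative $\partial_1C(\cdot,v)$, which exists almost everywhere and lies in $[0,1]$.
Following \cite{durante}, we call $C$ \emph{componentwise concave} if all sections $C(\cdot,v)$ and $C(u,\cdot)$ are concave.
In probabilistic terms, each of $U$ and $V$ is then stochastically increasing in the other.

\subsection{Checkerboard copulas}

Fix integers $m,n\ge1$ and let $(U,V)\sim C$.
For $1\le i\le m$ and $1\le j\le n$, put
\[
    \II_{i,j}=\left[\tfrac{i-1}m,\tfrac im\right)\times\left[\tfrac{j-1}n,\tfrac jn\right),
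    \qquad
    \Delta_{i,j}=\mathbb P\left[(U,V)\in\II_{i,j}\right].
\]
The \emph{$m\times n$-checkerboard approximation} $C^\Delta_\Pi$ of $C$ is the copula with density $mn\Delta_{i,j}$ on $\II_{i,j}$.
It agrees with $C$ at each grid point, where both equal the same sum of cell masses.
On each cell it is affine in either variable, because its density is constant there.
Hence, for $v=(j-1+t)/n$ with $t\in[0,1]$,
\begin{equation}\label{eq:interpolation}
    C^\Delta_\Pi\left(\tfrac im,v\right)
    =(1-t)\,C\left(\tfrac im,\tfrac{j-1}n\right)+t\,C\left(\tfrac im,\tfrac jn\right),
    \qquad i=0,\dots,m,
\end{equation}
and on the interval $\left(\frac{i-1}m,\frac im\right)$ the section $C^\Delta_\Pi(\cdot,v)$ has the constant slope
\begin{equation}\label{eq:slopes}
    s_i=s_i(v):=m\left[C^\Delta_\Pi\left(\tfrac im,v\right)-C^\Delta_\Pi\left(\tfrac{i-1}m,v\right)\right],
    \qquad i=1,\dots,m.
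\end{equation}

\subsection{Chatterjee's xi}

As in \cite{dette,rockel}, \emph{Chatterjee's xi} of a copula $C$ is
\begin{equation}\label{eq:xi}
    \xi(C)=6\int_0^1\int_0^1\left(\partial_1C(u,v)\right)^2\de u\de v-2.
\end{equation}

\section{Checkerboard approximation of Chatterjee's xi}
\label{sec:results}

We prove the lower bound in Section~\ref{subsec:bound} and the convergence in Section~\ref{subsec:convergence}.
The numerical values in the examples are computed in the appendix.

\subsection{Lower bound for Chatterjee's xi}
\label{subsec:bound}

A copula density $c$ is \emph{totally positive of order two} (TP$_2$, also written MTP$_2$) if
\begin{equation}\label{eq:tp2}
    c(x,y')\,c(x',y)\le c(x,y)\,c(x',y')
\end{equation}
for almost all $(x,x',y,y')\in[0,1]^4$ with $x<x'$ and $y<y'$.
We use this property only through the following classical consequence, see \cite{lehmann}, whose proof we include.

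\begin{lemma}[TP$_2$ implies concavity]\label{lem:concave}
Every copula $C$ with TP$_2$ density is componentwise concave.
\end{lemma}

\begin{proof}
Let $v\in[0,1]$ and $0\le u-h<u+h\le1$, and put
\[
    p=C(u,v)-C(u-h,v),\qquad q=C(u+h,v)-C(u,v).
\]
Integrate \eqref{eq:tp2} over $u-h<x<u<x'<u+h$ and $0<y<v<y'<1$.
A vertical strip of width $h$ has mass $h$, so the result is $(h-p)q\le p(h-q)$, that is, $q\le p$.
Thus the continuous function $C(\cdot,v)$ is midpoint concave, hence concave.
Since \eqref{eq:tp2} is symmetric in the two coordinates, the same holds for $C(u,\cdot)$.
\end{proof}

\begin{theorem}[Checkerboard lower bound]\label{thm:bound}
Let $C$ be a copula with TP$_2$ density or, more generally, a componentwise concave copula.
For all $m,n\ge1$, its $m\times n$-checkerboard approximation satisfies
\[
    \xi(C^\Delta_\Pi)\le\xi(C).
\]
\end{theorem}

\begin{proof}
Fix $v$ and put $e_i=C(\frac im,v)-C^\Delta_\Pi(\frac im,v)$, so that $e_0=e_m=0$.
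Since $C$ is concave in its second variable, \eqref{eq:interpolation} gives $e_i\ge0$.
Since $C$ is concave in its first variable, \eqref{eq:interpolation} is a concave sequence in $i$, which means $s_1\ge\dots\ge s_m$.
The integral of $\partial_1C(\cdot,v)-s_i$ over $\left(\frac{i-1}m,\frac im\right)$ is $e_i-e_{i-1}$.
Therefore the inequality $x^2-s_i^2\ge2s_i(x-s_i)$ with $x=\partial_1C(u,v)$ yields
\begin{equation}\label{eq:key}
    \int_0^1\left[(\partial_1C)^2-(\partial_1C^\Delta_\Pi)^2\right](u,v)\de u
    \ge2\sum_{i=1}^ms_i(e_i-e_{i-1})
    =2\sum_{i=1}^{m-1}(s_i-s_{i+1})\,e_i
    \ge0.
\end{equation}
Integrating over $v$ proves the claim by \eqref{eq:xi}.
\end{proof}

\begin{remark}[Equality case]
The first inequality in \eqref{eq:key} discards exactly the square $(x-s_i)^2$.
Keeping it, as is done in \cite[Lemma~5.1(iii)]{orenday}, gives
\[
    \xi(C)-\xi(C^\Delta_\Pi)\ge6\int_0^1\int_0^1\left(\partial_1C-\partial_1C^\Delta_\Pi\right)^2\de u\de v.
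\]
So equality in Theorem~\ref{thm:bound} forces $C(\cdot,v)=C^\Delta_\Pi(\cdot,v)$ for almost every $v$.
By continuity, equality holds if and only if $C=C^\Delta_\Pi$.
\end{remark}

Theorem~\ref{thm:bound} does not require a density.
This extension is not stated in \cite{rockel}, although the proof there also depends on TP$_2$ only through stochastic monotonicity in the two directions.
Concavity in the first variable alone is not sufficient by \cite[Example~4.3]{rockel}.
The next example shows the same for the second variable.

\begin{example}[Concavity in the second variable is not sufficient]\label{ex:second}
Let
\[
    \Delta'=\frac1{24}\begin{pmatrix}3&2&2&1\\3&4&0&1\\0&0&4&4\end{pmatrix},
    \qquad
    \Delta=\frac1{24}\begin{pmatrix}5&3\\7&1\\0&8\end{pmatrix}.
\]
The $3\times2$-checkerboard approximation of $C=C^{\Delta'}_\Pi$ is $C^\Delta_\Pi$.
The successive slopes of $C(\frac13,\cdot)$ and $C(\frac23,\cdot)$ are $\frac16(3,2,2,1)$ and $\frac16(6,6,2,2)$, so both sections are concave.
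Every section $C(u,\cdot)$ is a convex combination of these two and the linear sections at $u=0$ and $u=1$, and is thus concave as well.
Nevertheless,
\[
    \xi(C)=\frac{25}{96}<\frac{26}{96}=\xi(C^\Delta_\Pi).
\]
\end{example}

\subsection{Convergence of the lower bound}
\label{subsec:convergence}

For an estimate in the opposite direction, we observe that $\partial_1C^\Delta_\Pi$ dominates a copy of $\partial_1C$ shifted by one cell.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Under the assumptions of Theorem~\ref{thm:bound},
\[
    0\le\xi(C)-\xi(C^\Delta_\Pi)\le\frac6m+\frac6n.
\]
In particular, $\xi(C^\Delta_\Pi)\to\xi(C)$ as $\min\{m,n\}\to\infty$.
\end{theorem}

\begin{proof}
Only the upper estimate remains to be shown.
Let $R=[0,1-\frac1m]\times[\frac1n,1]$.
For almost every $(u,v)\in R\cap\II_{i,j}$,
\[
    \partial_1C^\Delta_\Pi(u,v)
    \ge m\left[C\left(\tfrac im,v-\tfrac1n\right)-C\left(\tfrac{i-1}m,v-\tfrac1n\right)\right]
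    \ge\partial_1C\left(u+\tfrac1m,v-\tfrac1n\right)\ge0.
\]
The first inequality follows from \eqref{eq:interpolation} and \eqref{eq:slopes}, because $C(\frac im,y)-C(\frac{i-1}m,y)$ is nondecreasing in $y$ and $v-\frac1n\le\frac{j-1}n$.
The second follows from concavity in the first variable, because $u+\frac1m\ge\frac im$.
Now square and integrate over $R$.
The shifted rectangle $[\frac1m,1]\times[0,1-\frac1n]$ covers the unit square up to a set of area at most $\frac1m+\frac1n$, and $(\partial_1C)^2\le1$ on that set.
Hence
\[
    \int_0^1\int_0^1(\partial_1C^\Delta_\Pi)^2\de u\de v
    \ge\int_0^1\int_0^1(\partial_1C)^2\de u\de v-\frac1m-\frac1n,
\]
and \eqref{eq:xi} completes the proof.
\end{proof}

We have not optimized the constant.
On $n\times n$-grids, however, no bound that is uniform over TP$_2$ densities has a better order than $1/n$.

\begin{example}[Optimal order]\label{ex:order}
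Let $B_N$ be the copula whose density is $N$ on the diagonal cells of the $N\times N$-grid and zero elsewhere.
This density is TP$_2$: if the left-hand side of \eqref{eq:tp2} is positive, then $x,x',y,y'$ all lie in the same grid interval, and both sides equal $N^2$.
The $n\times n$-checkerboard approximation of $B_{2n}$ is $B_n$, and $\xi(B_N)=1-\frac1N$.
Thus $\xi(B_{2n})-\xi(B_n)=\frac1{2n}$.
\end{example}

\section{Appendix}

\begin{proof}[Computations for Example~\ref{ex:second}]
For an $m\times n$-checkerboard copula, put $a_{i,j}=s_i(j/n)=m\sum_{l\le j}\Delta_{i,l}$ for $0\le j\le n$.
Since $s_i$ is affine between grid points, \eqref{eq:xi} becomes
\[
    \xi(C^\Delta_\Pi)=\frac2{mn}\sum_{i=1}^m\sum_{j=1}^n\left(a_{i,j-1}^2+a_{i,j-1}a_{i,j}+a_{i,j}^2\right)-2,
\]
an equivalent form of the checkerboard formula in \cite[Proposition~3.3(iii)]{rockel}.
For $\Delta'$, the rows of $(8a_{i,j})$ are $(0,3,5,7,8)$, $(0,3,7,7,8)$ and $(0,0,0,4,8)$.
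For $\Delta$, they are $(0,5,8)$, $(0,7,8)$ and $(0,0,8)$.
Summing row by row gives
\[
    \xi(C^{\Delta'}_\Pi)=\frac{336+404+128}{6\cdot64}-2=\frac{25}{96},
    \qquad
    \xi(C^\Delta_\Pi)=\frac{154+218+64}{3\cdot64}-2=\frac{26}{96}.\qedhere
\]
\end{proof}

\begin{proof}[Computations for Example~\ref{ex:order}]
The derivative $\partial_1B_N$ equals one on the $N(N-1)/2$ cells above the diagonal and zero on the cells below it.
On each of the $N$ diagonal cells it rises linearly in $v$ from zero to one.
Therefore
\[
    \xi(B_N)=\frac6{N^2}\left(\frac{N(N-1)}2+\frac N3\right)-2=1-\frac1N.\qedhere
\]
\end{proof}

\end{document}
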